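# Optimal Learning of Halfspaces from Partially Observable Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-free learning of halfspaces under random attribute noise. The learner sees each label, but sees each of the $n$ input bits only through a known noisy channel. Let $\mu$ be the mean squared error of estimating a uniform bit from the channel output, and suppose it is bounded away from $1$. For targets with margin $1$ and squared norm at most $W$, we show that the sample and time complexity of reaching error $\epsilon$ are both
$$\exp\Big(\Theta\big(\min\{\mu n,\ (\mu W)^{1/3}\ln^{4/3}(1/\epsilon)\}\big)\Big),$$
up to polynomial factors. This holds for every binary-input channel, including bit flips and missing attributes, and has an analogue for Gaussian noise. In particular, the class of all halfspaces is polynomially learnable exactly when $\mu=O(\ln n/n)$. The algorithm is a perceptron driven by a *link function*, an unbiased estimator of a kind also used in reinforcement learning in partially observable systems. We also show that a constant amount of randomness in the clean inputs makes polynomial-weight halfspaces learnable in polynomial time at constant noise. This extends to threshold networks observed along one noisy trajectory.

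## 1 Introduction

A training example can be corrupted in its label or in its attributes. For halfspaces, random label noise has long been known to be harmless: they remain learnable in polynomial time under every distribution [BFKV98]. Much less is known about random attribute noise, a model introduced by Shackelford and Volper [SV88]. There the label is computed from a clean input, the learner receives a corrupted copy of that input, and the goal is to recover the clean rule.

The standard remedy inverts the noise on a few attributes at a time and runs a noiseless algorithm on the recovered marginals. It works for monomials, for $k$-DNF, and for statistical query algorithms whose queries read $O(\ln n)$ attributes [SV88, GS95, DG95]. A halfspace may read every attribute, and inverting the noise on all of them is exponentially expensive. This leaves a basic question:

> *How many noisy examples, and how much time, does it take to learn a halfspace under an arbitrary input distribution?*

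We answer it up to a constant in the exponent, simultaneously in the dimension, margin, noise level and accuracy.

Our main tool resembles, and is named after, the *value link function* of Uehara, Sekhari, Lee, Kallus and Sun [USLKS22]. The latter is a function of observations whose conditional mean given a hidden state equals the value of that state. Their work shows that a learner need not recover the hidden model, provided it has a link for the one function that its algorithm uses. We regard the clean input as the hidden state and the perceptron update as the function to be linked. We then design the update to make its link as small as possible. The results are as follows (see Table 1).

**Noisy or missing bits.** For every binary-input channel, the complexity is $e^{\Theta(K)}$ up to polynomial factors, where
$$K=\min\{\mu n,\ (\mu W)^{1/3}\ln^{4/3}(1/\epsilon)\}. \tag{1}$$
At constant noise and accuracy, learning is therefore polynomial in $n$ exactly when $W=O(\ln^3 n)$. At constant noise and constant $W$, the dependence on $1/\epsilon$ is superpolynomial.

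**Unrestricted halfspaces.** The complexity is $e^{\Theta(\mu n)}$ up to polynomial factors. The lower bound is information-theoretic, allows any output hypothesis, and uses only integer weights of size at most $n$.

**Gaussian measurement error.** With noise level $\tau$ and geometric margin $\gamma$, the exponent is $(\tau/\gamma)^{2/3}\ln^{4/3}(1/\epsilon)$.

**Smoothed inputs and dynamical systems.** Suppose each clean bit is flipped with probability $\sigma$ *before* the label is computed. The learner still sees only the channel output. Then time $(nW/\epsilon)^{O(1+\mu/\sigma)}$ suffices, and exponential dependence on $\mu/\sigma$ is necessary.

| Setting | Bits, norm bound $W$ | Bits, any weights | Gaussian noise | Smoothed bits |
|---|---|---|---|---|
| Upper exponent | $K$ | $\mu n$ | $(\tau/\gamma)^{2/3}\ln^{4/3}\frac1\epsilon$ | $\frac\mu\sigma\ln\frac{nW}\epsilon$ |
| Lower exponent | $K$ | $\mu n$ | $(\tau/\gamma)^{2/3}\ln^{4/3}\frac1\epsilon$ | $\frac\mu\sigma$ |

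*Table 1. Logarithm of the complexity, omitting constants and polynomial prefactors. Upper bounds hold for running time and lower bounds for sample size. The last two lower bounds hold in the parameter ranges of Theorems 5 and 7.*

### 1.1 Related Works

**Attribute noise.** Goldman and Sloan [GS95] show that unknown, unequal flip rates defeat even monomials, which motivates assuming a known channel. Bshouty, Jackson and Tamon [BJT03] give upper and lower bounds under the uniform distribution. Cheraghchi et al. [CGJWX20] study a list-learning relaxation. To our knowledge, the distribution-free complexity of halfspaces had not been determined.

**Unbiased estimates from corrupted inputs.** In statistics, links for Gaussian measurement error are known as corrected scores [Ste89, Nak90]. Cesa-Bianchi, Shalev-Shwartz and Shamir [CSS11] run gradient descent with unbiased estimates, using several noisy copies of each example for general analytic losses. Bullins, Hazan and Koren [BHK16] prove limits on precision when only a fixed number of attributes can be read. The links for complex exponentials in Section 4 are standard. Our contribution is the function built from them and the proof that its cost is optimal.

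**Population recovery.** The closest bounds concern estimating the probability of one string from noisy samples. Moitra and Saks [MS13] use an approximate link for erasures. For bit flips, De, O'Donnell and Servedio [DOS20] and Polyanskiy, Suresh and Wu [PSW17] find an exponent of order $n^{1/3}$. Our cube root comes from a similar balance, and we borrow their use of sequences whose transform is small on an arc. Their statistic is a known Hamming distance. Here the linear form is unknown and has general weights, and the exponent can reach order $n$.

**Polynomial approximation.** One-sided Chebyshev approximation of halfspaces appears in [KS08, KT14], and our weight function is a damped analytic version of it. The lower bound uses interpolation at squares, following Špalek [Špa08]. It is also informed by Sherstov's use of weighted sums to simulate univariate polynomials [She13]. Dagan and Feldman [DF20] use moment matching against large-margin learning in a different model, non-interactive local privacy.

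**Smoothing and networks.** Blum and Dunagan [BD02] analyze the perceptron on smoothed inputs, and [Oym19, FSR20] learn recurrent dynamics. All assume exactly observed inputs or states. Section 7 combines the update of [KKKS11] with the frequency cutoff used in deconvolution [Fan91].

### 1.2 Organization

Section 2 sets up the problem. Section 3 defines the links we need, and Section 4 gives examples. Section 5 presents the algorithm and Section 6 the lower bounds. Section 7 treats smoothed inputs and networks. Longer proofs are in the Appendix.

## 2 Preliminary

Inputs lie in a set $\mathcal X\subset\mathbb R^n$ on which $\|x\|\le X$, with $X\ge1$. Write $\bar x=(x,1)$. An *instance* consists of a distribution $\mathcal D$ on $\mathcal X$ and a vector $\theta^\star=(w^\star,b^\star)$ such that
$$\|w^\star\|^2\le W,\qquad |\langle\theta^\star,\bar x\rangle|\ge1\quad\mathcal D\text{-almost surely}.$$
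The geometric margin is thus at least $\gamma=W^{-1/2}$. On $\{\pm1\}^n$, a halfspace with integer weights $w$ qualifies under every $\mathcal D$ with $W=4\|w\|^2$.

The label is $\ell(x)=\operatorname{sign}\langle\theta^\star,\bar x\rangle$. A *sensor* is a known kernel $\mathbb O(\cdot\mid x)$. The learner receives independent pairs $(y,\ell(x))$, where $x\sim\mathcal D$ and $y\sim\mathbb O(\cdot\mid x)$. It outputs any function $h:\mathcal X\to\{\pm1\}$. As in [SV88], error is measured on clean inputs:
$$\operatorname{err}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne\ell(x)].$$
Let $N^\star(W,\epsilon)$ be the least sample size with which some learner has $\mathbb E\operatorname{err}(h)\le\epsilon$ on every instance. We assume $\epsilon\le1/100$ throughout.

**Remark 1 (Confidence).** A learner with expected error $\epsilon$ has error at most $8\epsilon$ with probability at least $7/8$. Among $O(\ln(1/\delta))$ independent runs, three quarters are this accurate with probability $1-\delta$. Their majority vote then has error at most $32\epsilon$, by Markov's inequality.

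**Additional notation.** Put
$$L=2X\sqrt W+2,\qquad \Theta=\{(w,b):\|w\|^2\le W,\ |b|\le X\sqrt W+1\}.$$
Clipping $b^\star$ to this range preserves the labels and the margin, so we assume $\theta^\star\in\Theta$. Every $\theta\in\Theta$ satisfies $\|\theta\|\le L$ and $|\langle\theta,\bar x\rangle|\le L-1$. Running time counts real arithmetic, elementary functions and draws from standard distributions at unit cost.

## 3 Link Functions and Linkable Sensors

### 3.1 Link Functions

**Definition 1 (Link function).** A possibly randomized function $g(y)$ is a link for $F(x)$ if $\mathbb E[g(y)\mid x]=F(x)$ for every $x\in\mathcal X$.

The cost of using a link is its second moment. We need control of this cost for only one family of functions.

**Definition 2 (Linkable sensor).** A sensor is $(\nu,B)$-linkable if, for every $v\in\mathbb R^n$, the function $x\mapsto e^{i\langle v,x\rangle}\bar x$ has a link $G_v(y)\in\mathbb C^{n+1}$ with
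$$\mathbb E\big[\|G_v(y)\|^2\mid x\big]\le B^2e^{\nu\|v\|^2}.$$

### 3.2 A Perceptron Weight with a Small Link

Let $u=\ell\langle\theta,\bar x\rangle-1$, so that every mistake has $u\le-1$. The perceptron adds $\ell\bar x$ to $\theta$ with weight $\mathbf 1\{u\le-1\}$. This weight contains high frequencies, which are expensive under Definition 2.

The perceptron argument needs much less than an indicator. The weight must be nonnegative, at least $1$ on mistakes, and small for $u\ge0$. It may be very large on mistakes. We exploit this freedom through $\sin(\kappa\sqrt z)$, which is bounded on the positive axis, rises sharply to the left of $0$, and grows slowly in the complex plane.

Let $\kappa=\ln(20/\epsilon)$. For a parameter $R>0$ with $R^2\ge1/\kappa$, define
$$\psi(z)=\frac\epsilon2\,\frac{\sin^4(\kappa\sqrt z)}{z^2}\,e^{-z^2/R^2},\qquad q(u)=\int_u^{u+L}\psi(z)\,dz .$$
The function $\psi$ is entire and is nonnegative on the real line.

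**Lemma 1 (Weight function).**

(a) For all $u\ge-L$, we have $q(u)\ge0$ and $-u\,q(u)\ge\mathbf 1\{u\le-1\}-\epsilon/2$.

(b) Draw independently $r\sim\mathrm{Unif}[0,L]$, $t\sim N(0,R^2)$ and $\omega\sim N(0,3/R^2)$. With $z=t-iR^2\omega/3$, set
$$A=\sqrt3\,L\,\psi(z)\exp\Big(i\omega(r-z)+\frac{t^2}{2R^2}+\frac{R^2\omega^2}6\Big).$$
Then $q(u)=\mathbb E[Ae^{i\omega u}]$ for every real $u$, and
$$|A|\le\Lambda:=\epsilon L\kappa^4\exp\big(4(\kappa^4R^2)^{1/3}\big).$$

The proof is in Appendix A. The weight detects a unit change in $u$ using frequencies of order $1/R$, at a cost exponential only in $R^{2/3}$.

## 4 Examples of Linkable Sensors

### 4.1 Binary-Input Channels

**Example 1.** Let $\mathcal X=\{\pm1\}^n$, and pass each bit independently through the same channel. For a uniformly distributed bit $x_j$, define
$$\xi(y_j)=\mathbb E[x_j\mid y_j],\qquad \mu=1-\mathbb E\,\xi(y_j)^2 .$$
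Flipping with probability $p$ gives $\mu=4p(1-p)$. Erasing with probability $p$ gives $\mu=p$. We assume $0<\mu\le\mu_0$ for a fixed $\mu_0<1$, on which constants in upper bounds may depend.

**Lemma 2.** Put $\nu=(1-\mu)^{-2}-1=O(\mu)$, $B^2=(n+1)(1+\nu)$ and $S(v)=\sum_j\sin^2v_j$. Example 1 has links $G_v$, computable in time $O(n)$, with
$$\|G_v(y)\|^2\le B^2e^{\nu S(v)}\quad\text{for all }y.$$
Since $S(v)\le\|v\|^2$, the sensor is $(\nu,B)$-linkable.

*Proof.* For a uniform bit, $\mathbb E\,\xi=0$ and $\mathbb E[x_j\xi]=1-\mu$. Hence $\hat x_j=\xi(y_j)/(1-\mu)$ satisfies $\mathbb E[\hat x_j\mid x_j]=x_j$ and $\hat x_j^2\le1+\nu$. Put $\chi_j=\cos v_j+i\hat x_j\sin v_j$ and
$$G_v(y)_j=(\hat x_j\cos v_j+i\sin v_j)\prod_{l\ne j}\chi_l\quad(j\le n),\qquad G_v(y)_{n+1}=\prod_l\chi_l .$$
Given $x$, the factors are independent. The first has mean $x_je^{iv_jx_j}$, and $\chi_l$ has mean $e^{iv_lx_l}$. Their squared moduli are at most $1+\nu$ and $1+\nu\sin^2v_l$, respectively. Prefix and suffix products give the running time. ∎

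### 4.2 Gaussian Measurement Error

**Example 2.** Let $\mathcal X$ be the ball of radius $X$, and let $y\sim N(x,\tau^2I)$.

**Lemma 3.** Example 2 is $(2\tau^2,B)$-linkable with $B^2=X^2+(n+1)\tau^2+1$.

*Proof.* Take $G_v(y)=e^{i\langle v,y\rangle+\tau^2\|v\|^2/2}\,(y-i\tau^2v,\,1)$. The Gaussian characteristic function and its gradient show that this is a link. Its second moment is
$$e^{\tau^2\|v\|^2}\big(\|x\|^2+n\tau^2+\tau^4\|v\|^2+1\big).$$
Now use $\tau^2\|v\|^2\le e^{\tau^2\|v\|^2}$. ∎

## 5 Algorithm and Complexity

### 5.1 Algorithm

The algorithm reads each example once and never estimates $\mathcal D$.

**Algorithm 1 (Linked perceptron).** Input: parameters $R$ and $\Gamma$.

1. Set $T=\lceil4L^2\Gamma^2/\epsilon^2\rceil$, $\eta=L/(\Gamma\sqrt T)$ and $\theta_1=0$.
2. For $k=1,\dots,T$, writing $\theta_k=(w_k,b_k)$:
   - Receive $(y_k,\ell_k)$ and draw a fresh pair $(A,\omega)$ as in Lemma 1.
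   - Form $g_k=\ell_k\operatorname{Re}\big[A\,e^{i\omega(\ell_kb_k-1)}\,G_{\omega\ell_kw_k}(y_k)\big]$.
   - Let $\theta_{k+1}$ be the Euclidean projection of $\theta_k+\eta g_k$ onto $\Theta$.
3. Output $x\mapsto\operatorname{sign}\langle\theta_k,\bar x\rangle$ for a uniformly random $k\le T$.

### 5.2 Sample Complexity

**Theorem 1 (Guarantee for the linked perceptron).** Suppose the sensor is $(\nu,B)$-linkable. Run Algorithm 1 with $R^2=12\nu W+1/\kappa$ and $\Gamma^2=\sqrt2B^2\Lambda^2$. Its expected error is at most $\epsilon$, and the number of examples is
$$T\le\Big\lceil6B^2L^4\kappa^8(20/\epsilon)^8\exp\big(19(\nu W\kappa^4)^{1/3}\big)\Big\rceil .$$

The proofs for this section are in Appendix B.

### 5.3 Examples

**Corollary 2 (Binary-input channels).** In Example 1, Algorithm 1 reaches expected error $\epsilon$ with $\operatorname{poly}(n,W,1/\epsilon)\,e^{O(K)}$ examples and time, where $K$ is given by (1).

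**Corollary 3 (Gaussian measurement error).** In Example 2, Algorithm 1 reaches expected error $\epsilon$ with $\operatorname{poly}(n,X,\tau,W,1/\epsilon)\,e^{O(K_\tau)}$ examples and time, where
$$K_\tau=(\tau^2W)^{1/3}\ln^{4/3}(1/\epsilon).$$

Some halfspaces on the cube need exponentially large weights. For these we link the queries of a known noiseless algorithm.

**Theorem 4 (Unrestricted weights).** In Example 1, all halfspaces are learnable to expected error $\epsilon$ with $\operatorname{poly}(n,1/\epsilon)(1-\mu)^{-2n}$ examples and time.

## 6 Lower Bounds

The exponents in Section 5.3 cannot be improved by more than a constant factor, even with unlimited computation.

**Theorem 5 (Matching lower bounds).** There is an absolute constant $c>0$ such that the following hold.

(a) For every channel in Example 1, $N^\star(W,\epsilon)\ge c\,\epsilon\sqrt\mu\,e^{cK}$.

(b) For every channel in Example 1, learning halfspaces with weights in $\{0,1,\dots,n\}$ to expected error $1/100$ requires at least $c\sqrt\mu\,e^{c\mu n}$ examples.

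(c) In Example 2, if $X\ge\tau\sqrt{K_\tau}$, then $N^\star(W,\epsilon)\ge c\,\epsilon\,e^{cK_\tau}$.

Whenever $K\ge1$ we have $\mu\ge1/n$, so the prefactor in (a) is inverse polynomial. Theorems 4 and 5(b) give the threshold $\mu=O(\ln n/n)$ for polynomial learnability of all halfspaces.

The proof, in Appendix C, uses two parallel halfspaces that disagree on one level set of a weighted sum. We arrange the remaining mass so that, for each label, the two input distributions differ almost only at high frequencies of that sum. Using every weight $1,2,\dots,J$ ensures that the sensor attenuates all these frequencies at once.

## 7 Generalization to Smoothed Inputs and Dynamical Systems

So far, a link had to be accurate at every clean input. When the clean input is itself a random function of an earlier hidden state, it suffices to be accurate given that state. We work in Example 1 with $W\ge1$.

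### 7.1 Value Link Functions

**Definition 3 (Smooth sequence).** Let $(\mathcal F_k)$ be a filtration such that $\mathcal F_k$ contains everything the learner has seen or drawn before round $k$. For $0<\sigma\le1/2$, a sequence $(x_k,y_k,\hat\ell_k)$ is $\sigma$-smooth if:

1. Given $\mathcal F_k$, the bits of $x_k$ are independent, and each takes either value with probability at least $\sigma$.
2. Given $\mathcal F_k$ and $x_k$, we have $y_k\sim\mathbb O(\cdot\mid x_k)$. Under the same conditioning, $\hat\ell_k$ is independent of $y_k$, has mean $\ell(x_k)$, and satisfies $|\hat\ell_k|\le2/(1-\mu)$.

The learner sees $(y_k,\hat\ell_k)$. Every input now has positive probability, so the margin condition applies to the whole cube.

The hidden state is $c_k=\mathbb E[x_k\mid\mathcal F_k]$. With $\operatorname{clip}(t)=\max(-1,\min(1,t))$, define the one-step value function
$$V_\theta(c)=\mathbb E\big[\operatorname{clip}(\langle\theta,\bar x\rangle)\,\bar x\mid c\big].$$
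The next lemma gives an approximate value link function for it, in the sense of [USLKS22].

**Lemma 4 (Value link function).** Let $M=16L^2\sqrt{n+1}/\epsilon$ and $\Xi=1+\sigma^{-1}\ln M$. For every $\theta\in\Theta$ there is a randomized function $g_\theta(y)$, computable in time $O(n)$, such that for every $c$ allowed by Definition 3,
$$\big\|\mathbb E[g_\theta(y)\mid c]-V_\theta(c)\big\|\le\frac\epsilon{4L},\qquad \|g_\theta(y)\|\le B+4LBe^{\nu\Xi/2}.$$

**Theorem 6 (Learning from smooth sequences).** On a $\sigma$-smooth sequence, run Algorithm 1 with
$$g_k=\hat\ell_kG_0(y_k)-g_{\theta_k}(y_k),\qquad \Gamma=6LBe^{\nu\Xi/2}/(1-\mu).$$
Then $T=(nW/\epsilon)^{O(1+\mu/\sigma)}$ and
$$\frac1T\sum_{k=1}^T\Pr\big[\ell(x_k)\langle\theta_k,\bar x_k\rangle\le0\big]\le\epsilon .$$

The proofs for this section are in Appendix D.

### 7.2 Examples

**Example 3 (Smoothed distributions).** Draw a point from an arbitrary distribution on the cube and flip each bit with probability $\sigma$ to obtain $x_k$. Include the point before flipping in $\mathcal F_k$, and take $\hat\ell_k=\ell(x_k)$. Theorem 6 gives expected error $\epsilon$. The time is polynomial in $n$, $W$ and $1/\epsilon$ for every fixed $\sigma>0$.

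**Theorem 7 (The noise ratio must enter the exponent).** Suppose $m=\lfloor\mu/(2800\sigma)\rfloor\ge1$. There are $n,W,1/\epsilon\le\operatorname{poly}(1/\sigma)$ for which every learner in Example 3 needs at least $e^m/26$ examples.

**Example 4 (Partially observable threshold networks).** Let $f_1,\dots,f_n$ be unknown halfspaces on the cube, each with margin $1$ and squared norm at most $W$. A hidden state evolves by setting $z_{t+1,j}=f_j(z_t)$ and then flipping each bit independently with known probability $\sigma\le1/4$. The learner sees only $o_t\sim\mathbb O(\cdot\mid z_t)$.

To learn $f_j$, take
$$x_k=z_{2k},\qquad y_k=o_{2k},\qquad \hat\ell_k=\frac{\xi(o_{2k+1,j})}{(1-\mu)(1-2\sigma)} .$$
Let $\mathcal F_k$ contain all states and observations through time $2k-1$, together with the learner's earlier draws. This sequence is $\sigma$-smooth. Theorem 6 therefore bounds the average error of the learned rules on the hidden states $z_{2k}$ of a single trajectory. No mixing assumption is needed.

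## 8 Summary

We determined the complexity of learning halfspaces under random attribute noise, up to constants in the exponent and polynomial factors. A perceptron with a suitably chosen link is optimal for every binary-input channel with $\mu$ bounded away from $1$. For smoothed inputs, a value link function gives polynomial time. We have not treated unknown channels or the sharp behavior as $\mu\to1$. In the smoothed setting, a logarithmic gap remains in the exponent, and we do not know whether the dependence on $W$ can be removed.

## References

- [BD02] A. Blum, J. Dunagan. Smoothed analysis of the perceptron algorithm for linear programming. SODA, 2002.
- [BFKV98] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.
- [BHK16] B. Bullins, E. Hazan, T. Koren. The limits of learning with missing data. NIPS, 2016.
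- [BJT03] N. Bshouty, J. Jackson, C. Tamon. Uniform-distribution attribute noise learnability. Information and Computation, 2003.
- [CGJWX20] M. Cheraghchi, E. Grigorescu, B. Juba, K. Wimmer, N. Xie. List learning with attribute noise. arXiv:2006.06850, 2020.
- [CSS11] N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Online learning of noisy data. IEEE Trans. Information Theory, 2011.
- [DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
- [DG95] S. Decatur, R. Gennaro. On learning from noisy and incomplete examples. COLT, 1995.
- [DOS20] A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. Theory of Computing, 2020.
- [DV08] J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. Mathematical Programming, 2008.
- [Fan91] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. Annals of Statistics, 1991.
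- [FSR20] D. Foster, T. Sarkar, A. Rakhlin. Learning nonlinear dynamical systems from a single trajectory. L4DC, 2020.
- [GS95] S. Goldman, R. Sloan. Can PAC learning algorithms tolerate random attribute noise? Algorithmica, 1995.
- [KKKS11] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NIPS, 2011.
- [KS08] A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. JCSS, 2008.
- [KT14] V. Kanade, J. Thaler. Distribution-independent reliable learning. COLT, 2014.
- [MS13] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.
- [Nak90] T. Nakamura. Corrected score function for errors-in-variables models. Biometrika, 1990.
- [Oym19] S. Oymak. Stochastic gradient descent learns state equations with nonlinear activations. COLT, 2019.
- [PSW17] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
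- [She13] A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. Combinatorica, 2013.
- [Špa08] R. Špalek. A dual polynomial for OR. arXiv preprint, 2008.
- [Ste89] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Communications in Statistics, 1989.
- [SV88] G. Shackelford, D. Volper. Learning $k$-DNF with noise in the attributes. COLT, 1988.
- [USLKS22] M. Uehara, A. Sekhari, J. D. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. arXiv preprint, 2022.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Proof of Lemma 1

**Part (a).** Since $\psi\ge0$ on the real line, $q\ge0$. This settles the case $-1<u\le0$. For $u>0$,
$$q(u)\le\int_u^\infty\frac{\epsilon}{2z^2}\,dz=\frac\epsilon{2u}.$$

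For $-L\le u\le-1$, the interval $[u,u+L]$ contains $[-1,-1/4]$. Let $p\in[1/4,1]$. Then $\kappa\sqrt p\ge1$, so $\sinh(\kappa\sqrt p)\ge0.43\,e^{\kappa\sqrt p}$. Also $p^2/R^2\le\kappa\sqrt p$. Therefore
$$\psi(-p)=\frac\epsilon2\frac{\sinh^4(\kappa\sqrt p)}{p^2}e^{-p^2/R^2}\ge0.017\,\epsilon\,e^{3\kappa/2}\ge0.017\cdot20^{3/2}>\frac43 .$$
Hence $q(u)\ge1$, and so $-uq(u)\ge1$.

**Part (b).** From $|\sin\zeta|\le|\zeta|e^{|\zeta|}$ we get, for $z=t-i\beta$,
$$|\psi(z)|\le\frac{\epsilon\kappa^4}2\exp\Big(4\kappa\sqrt{|z|}+\frac{\beta^2-t^2}{R^2}\Big).$$
The maximum of $4\kappa\sqrt p-p^2/(2R^2)$ over $p\ge0$ is $3(2\kappa^4R^2)^{1/3}$, which is at most $4(\kappa^4R^2)^{1/3}$. Applying this with $p=|z|$ gives
$$|\psi(t-i\beta)|\le\frac\Lambda{2L}\exp\Big(-\frac{t^2}{2R^2}+\frac{3\beta^2}{2R^2}\Big). \tag{2}$$

By (2) and Cauchy's theorem, the integral $\hat\psi(\omega)=\int\psi(t)e^{-i\omega t}dt$ may be moved to the line $z=t-iR^2\omega/3$. On that line $|e^{-i\omega z}|=e^{-R^2\omega^2/3}$, so
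$$|\psi(z)e^{-i\omega z}|\le\frac\Lambda{2L}\exp\Big(-\frac{t^2}{2R^2}-\frac{R^2\omega^2}6\Big). \tag{3}$$
In particular $\hat\psi$ is integrable. Fourier inversion and Fubini's theorem give
$$q(u)=\int_0^L\psi(u+r)\,dr=\frac1{2\pi}\int_0^L\!\!\iint\psi(z)\,e^{i\omega(r-z)}\,e^{i\omega u}\,dt\,d\omega\,dr .$$
The joint density of $(r,t,\omega)$ is $(2\sqrt3\pi L)^{-1}\exp(-t^2/(2R^2)-R^2\omega^2/6)$. Dividing the integrand by it yields $q(u)=\mathbb E[Ae^{i\omega u}]$. Finally, (3) gives $|A|\le\Lambda$. ∎

## Appendix B. Proofs for Section 5

We use the standard analysis of projected gradient steps [Zin03].

**Lemma 5.** Run the iteration of Algorithm 1 with any updates $g_k$ that satisfy, for some numbers $p_k$,
$$\mathbb E\|g_k\|^2\le\Gamma^2,\qquad \mathbb E\langle g_k,\theta^\star-\theta_k\rangle\ge p_k-\epsilon/2 .$$
Then $\frac1T\sum_kp_k\le\epsilon$.

*Proof.* Since $\Theta$ is convex and contains $\theta^\star$,
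$$\|\theta_{k+1}-\theta^\star\|^2\le\|\theta_k-\theta^\star\|^2-2\eta\langle g_k,\theta^\star-\theta_k\rangle+\eta^2\|g_k\|^2 .$$
Summing over $k$ and taking expectations gives
$$\frac1T\sum_k\mathbb E\langle g_k,\theta^\star-\theta_k\rangle\le\frac{L^2}{2\eta T}+\frac{\eta\Gamma^2}2=\frac{L\Gamma}{\sqrt T}\le\frac\epsilon2. \qquad∎$$

**Proof of Theorem 1.** Condition on $\theta_k$ and $x_k$, which determine $\ell_k$ and $u_k=\ell_k\langle\theta_k,\bar x_k\rangle-1$. By Definition 2 and Lemma 1(b), the conditional second moment of $g_k$ is at most
$$\Lambda^2B^2\,\mathbb E\,e^{\nu W\omega^2}=\Lambda^2B^2(1-6\nu W/R^2)^{-1/2}\le\Gamma^2 .$$
Averaging first over $y_k$ and then over $(A,\omega)$ gives
$$\mathbb E[g_k\mid\theta_k,x_k]=\operatorname{Re}\mathbb E[Ae^{i\omega u_k}]\;\ell_k\bar x_k=q(u_k)\,\ell_k\bar x_k .$$
We have $\ell_k\langle\theta^\star,\bar x_k\rangle\ge1$ and $u_k\ge-L$. By Lemma 1(a),
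$$\big\langle q(u_k)\ell_k\bar x_k,\ \theta^\star-\theta_k\big\rangle\ge-u_kq(u_k)\ge\mathbf 1\{u_k\le-1\}-\epsilon/2 .$$
Apply Lemma 5 with $p_k=\Pr[u_k\le-1]$. As $\theta_k$ is independent of $x_k$, the number $p_k$ bounds the expected error of the $k$-th iterate.

The bound on $T$ follows from $(\kappa^4R^2)^{1/3}\le\kappa+(12\nu W\kappa^4)^{1/3}$ and $8\cdot12^{1/3}<19$. ∎

**Proof of Corollaries 2 and 3.** Each round takes time $O(n)$, and $\kappa\le2\ln(1/\epsilon)$. Theorem 1 with Lemma 3 gives Corollary 3. With Lemma 2, it gives the second term of the minimum in (1).

For the first term, Lemma 2 also gives $\|G_v\|^2\le B^2e^{\nu n}$ for every $v$. The preceding proof then applies with $R^2=1/\kappa$ and $\Gamma^2=B^2\Lambda^2e^{\nu n}$. In this case $\Lambda=\epsilon L\kappa^4(20/\epsilon)^4$ is polynomial. ∎

**Proof of Theorem 4.** We use the following result [BFKV98, DV08]. Under any distribution on $\{\pm1\}^n$, halfspaces are learnable to error $\epsilon$ in time $\operatorname{poly}(n,1/\epsilon)$ from statistical queries. Such a query asks for $\mathbb E\,F(x,\ell(x))$, for an efficiently computable $F$ with values in $[-1,1]$, to within $1/\operatorname{poly}(n,1/\epsilon)$.

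For $x'_j\in\{\pm1\}$, put $\alpha_j(x'_j)=(1+x'_j\hat x_j)/2$. Then $\mathbb E[\alpha_j(x'_j)\mid x]=\mathbf 1\{x'_j=x_j\}$, and
$$a_j:=|\alpha_j(1)|+|\alpha_j(-1)|=\max(1,|\hat x_j|)\le(1-\mu)^{-1}.$$
Draw the bits $x'_j$ independently with probabilities $|\alpha_j(x'_j)|/a_j$. The quantity
$$F(x',\ell)\prod_ja_j\operatorname{sign}\alpha_j(x'_j)$$
has conditional mean $F(x,\ell)$ and modulus at most $(1-\mu)^{-n}$. By Hoeffding's inequality, $\operatorname{poly}(n,1/\epsilon)(1-\mu)^{-2n}$ fresh examples answer all the queries, except with probability $\epsilon$. Rescaling $\epsilon$ by a constant finishes the proof. ∎

## Appendix C. Proof of Theorem 5

### C.1 Two Lemmas

**Lemma 6 (Two instances).** Suppose the input distributions of two instances both dominate a measure of mass at least $4\epsilon$ on which their labels are opposite. Suppose their laws of $(y,\ell)$ are within total variation distance $\delta$. Then a learner with expected error at most $\epsilon$ on both needs $N\ge1/(2\delta)$ examples.

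*Proof.* The two errors of any hypothesis sum to at least $4\epsilon$. Couple the two runs so that their outputs agree with probability at least $1-N\delta$. Then $2\epsilon\ge4\epsilon(1-N\delta)$. ∎

**Lemma 7 (Vanishing moments with a gap).** For integers $m\ge a\ge1$, there is $\rho:\mathbb Z\to\mathbb R$, supported on $\{0\}\cup[a^2,2m^2]$, such that
$$\rho(0)=1,\qquad\|\rho\|_1\le1+\cosh(\pi a),\qquad\sum_t\rho(t)\,t^k=0\quad(0\le k\le m).$$

*Proof.* Let $t_j=a^2+j^2$ for $0\le j\le m$. Set $\rho(0)=1$ and
$$\rho(t_j)=-\prod_{l\ne j}\frac{t_l}{t_l-t_j},$$
with $\rho=0$ elsewhere. The moments vanish by Lagrange interpolation at the nodes $t_j$, evaluated at $0$.

Euler's product for $\sinh$ gives
$$\prod_{l=0}^mt_l=a^2(m!)^2\prod_{l=1}^m\Big(1+\frac{a^2}{l^2}\Big)\le a^2(m!)^2\,\frac{\sinh\pi a}{\pi a}.$$
The product $\prod_{l\ne j}|t_l-t_j|$ equals $(m!)^2$ for $j=0$. For $j\ge1$ it equals $(m-j)!(m+j)!/2$, which is at least $(m!)^2/2$. Thus
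$$\sum_j|\rho(t_j)|\le\frac{\sinh\pi a}{\pi a}\sum_{j\in\mathbb Z}\frac{a^2}{a^2+j^2}=\frac{\sinh\pi a}{\pi a}\cdot\pi a\coth\pi a=\cosh\pi a. \qquad∎$$

For the rest of this appendix, take $a=\lfloor\pi^{-1}\ln(1/(4\epsilon))\rfloor$. Since $\epsilon\le1/100$,
$$a\ge1,\qquad \tfrac1{10}\ln(1/\epsilon)\le a\le\ln(1/\epsilon),\qquad \|\rho\|_1\le e^{\pi a}\le\frac1{4\epsilon}. \tag{4}$$
Write $\rho=\rho_+-\rho_-$ for the positive and negative parts. We always have $N^\star\ge1$, because both constant labelings are instances.

### C.2 Binary-Input Channels

Let
$$m=\big\lfloor\min\{\mu n/200,\ (\mu Wa^4)^{1/3}/80\}\big\rfloor .$$
By (4), $m\ge K/2000-1$. If $m<a$, then $\epsilon e^m\le1\le N^\star$ and (a) follows. So assume $m\ge a$, and take $\rho$ from Lemma 7.

**The weights.** Put $J=50m$ and $d=\lceil1/\mu\rceil$. Let $v\in\mathbb Z^n$ contain each of $1,\dots,J$ exactly $2d$ times, and zeros elsewhere. This is possible because $2dJ\le200m/\mu\le n$. Moreover,
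$$\|v\|^2\le2dJ^3\le5\cdot10^5\,m^3/\mu\le Wa^4. \tag{5}$$

Define $s=s(x)=\langle v,x\rangle/2$. It is an integer, because equal weights come in pairs. Let $U$ be the uniform distribution on the cube, and let $p_0=\Pr_U[s=0]$.

Under $U$, the variable $s$ is symmetric. Its characteristic function $\prod_{j\le J}\cos^{2d}(j\omega/2)$ is nonnegative, so $p_0$ is its largest atom. Chebyshev's inequality gives $\Pr_U[|s|\le\|v\|]\ge3/4$. That range contains at most $3\|v\|$ integers, so $p_0\ge1/(4\|v\|)$.

**The instances.** Let $Z=\mathbb E_U|\rho(s)|$, so that $p_0\le Z\le p_0\|\rho\|_1$. Define
$$\mathcal D_0(x)=U(x)\,\frac{\rho_+(s)+\rho_-(-s)}Z,\qquad\theta^\star_0=(v/a^2,\,+1),$$
$$\mathcal D_1(x)=U(x)\,\frac{\rho_-(s)+\rho_+(-s)}Z,\qquad\theta^\star_1=(v/a^2,\,-1).$$
Both are probability distributions, by the symmetry of $s$.

On the support of $\mathcal D_0$, either $s\ge0$ or $s\le-a^2$. On the support of $\mathcal D_1$, either $s\ge a^2$ or $s\le0$. So both instances have margin $1$, and (5) gives the norm bound. In each numerator, the first term carries label $+1$ and the second carries label $-1$.

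On $\{s=0\}$ the two distributions coincide and the labels are opposite. This set has mass $p_0/Z\ge4\epsilon$, by (4).

**Attenuation by the sensor.** Let $x\sim U$ and $y\sim\mathbb O(\cdot\mid x)$. We claim that
$$\mathbb E\,\big|\mathbb E[\rho(\pm s)\mid y]\big|\le\|\rho\|_1e^{-m}. \tag{6}$$
Put $\hat\rho(\omega)=\sum_t\rho(t)e^{-i\omega t}$ and $\phi(\omega)=\mathbb E\,\big|\mathbb E[e^{i\omega s}\mid y]\big|$. The function $\phi$ is even and at most $1$. By Fourier inversion on $\mathbb Z$, the left side of (6) is at most $\sup_{|\omega|\le\pi}|\hat\rho(\omega)|\,\phi(\omega)$.

For $|\omega|\le1/(15m)$, the vanishing moments and Taylor's theorem give
$$|\hat\rho(\omega)|\le\|\rho\|_1\frac{(2m^2|\omega|)^{m+1}}{(m+1)!}\le\|\rho\|_1(2e/15)^{m+1}\le\|\rho\|_1e^{-m}.$$

For larger $|\omega|$, note that given $y$ the bits are independent with means $\xi(y_j)$. The $y_j$ are also independent. By Cauchy–Schwarz,
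$$\phi(\omega)^2\le\prod_{j=1}^n\mathbb E\Big[\cos^2\frac{\omega v_j}2+\xi(y_j)^2\sin^2\frac{\omega v_j}2\Big]=\prod_{j=1}^J\Big(1-\mu\sin^2\frac{j\omega}2\Big)^{2d}.$$
When $1/(15m)\le|\omega|\le\pi$, we have
$$\Big|\sum_{j=1}^J\cos j\omega\Big|\le\frac1{|\sin(\omega/2)|}\le15\pi m\le48m .$$
Hence $\sum_{j\le J}\sin^2(j\omega/2)\ge(50m-48m)/2=m$, and $\phi(\omega)\le e^{-\mu dm}\le e^{-m}$. Together with $|\hat\rho|\le\|\rho\|_1$, this proves (6).

**Conclusion.** Take densities with respect to the law of $y$ under $U$. The two laws of $(y,\ell)$ differ by $\mathbb E[\rho(s)\mid y]/Z$ on label $+1$, and by $-\mathbb E[\rho(-s)\mid y]/Z$ on label $-1$. By (6), their total variation distance is at most
$$\|\rho\|_1e^{-m}/p_0\le\|v\|e^{-m}/\epsilon .$$
Lemma 6 and (5) now give
$$N^\star\ge\frac{\epsilon\,e^m}{2\|v\|}\ge\frac{\epsilon\sqrt\mu\,e^m}{1420\,m^{3/2}},$$
which proves (a).

For (b), take $\epsilon=1/100$ and $W=n^3$. Then $a=1$ and $m=\lfloor\mu n/200\rfloor$. Both targets have weight vector $v$, whose entries are integers between $0$ and $J\le n$.

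### C.3 Gaussian Measurement Error

Let $m=\lfloor(\tau^2Wa^4)^{1/3}/7\rfloor$, so that $m\ge K_\tau/200-1$. As before, we may assume $m\ge a$.

Identify the integer $t$ with the point $2t/(a^2\sqrt W)$ on the first coordinate axis. Take $w^\star=\sqrt W e_1$ and the two instances
$$\mathcal D_0(t)=\frac{\rho_+(t)+\rho_-(-t)}{\|\rho\|_1},\quad b^\star=+1;\qquad \mathcal D_1(t)=\frac{\rho_-(t)+\rho_+(-t)}{\|\rho\|_1},\quad b^\star=-1 .$$
Both have margin $1$. Their supports have radius at most $4m^2/(a^2\sqrt W)\le\tau\sqrt{K_\tau}\le X$. They share an atom at $0$ of mass at least $4\epsilon$, with opposite labels.

Only the first coordinate of $y$ is informative. In units of $t$, its noise has a Gaussian density $\varphi$ with standard deviation $\tilde\tau=\tau a^2\sqrt W/2\ge9m^{3/2}$. The total variation distance between the observed laws is $\|\rho*\varphi\|_{L^1}/\|\rho\|_1$.

Cauchy–Schwarz for Hermite polynomials gives $\|\varphi^{(k)}\|_{L^1}\le\sqrt{k!}\,\tilde\tau^{-k}$. Expand $\varphi(\cdot-t)$ in $t$ to order $m$, with integral remainder. The polynomial part cancels against $\rho$, so the distance is at most
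$$\frac{(2m^2/\tilde\tau)^{m+1}}{\sqrt{(m+1)!}}\le\Big(\frac{2\sqrt e\,m^{3/2}}{\tilde\tau}\Big)^{m+1}\le e^{-m}.$$
Lemma 6 gives $N^\star\ge e^m/2$, which proves (c). ∎

## Appendix D. Proofs for Section 7

**Proof of Lemma 4.** For $t\le2L-1$ we have $1+\operatorname{clip}(t)=(\mathbf 1_{[0,2L]}*\mathbf 1_{[-1,1]})(t)$. Draw $\omega$ from the standard Cauchy distribution and set
$$A'=2(1+\omega^2)\,e^{-iL\omega}\,\frac{\sin(L\omega)\sin\omega}{\omega^2}.$$
Then $|A'|\le2(L+1)\le4L$. Fourier inversion gives $1+\operatorname{clip}(t)=\mathbb E[A'e^{i\omega t}]$ on this range. For $\theta=(w,b)$, define
$$g_\theta(y)=\operatorname{Re}\big[A'e^{i\omega b}G_{\omega w}(y)\big]\,\mathbf 1\{S(\omega w)\le\Xi\}-G_0(y).$$
Lemma 2 gives the bound on $\|g_\theta\|$.

Without the indicator, $g_\theta$ would be an exact link for $\operatorname{clip}(\langle\theta,\bar x\rangle)\bar x$. The bias given $c$ is therefore at most
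$$4L\sup_{v:\,S(v)>\Xi}\big\|\mathbb E[e^{i\langle v,x\rangle}\bar x\mid c]\big\| .$$
Each coordinate of $c$ satisfies $1-c_j^2\ge4\sigma(1-\sigma)\ge2\sigma$. Hence
$$\big|\mathbb E[e^{iv_jx_j}\mid c]\big|^2=1-(1-c_j^2)\sin^2v_j\le e^{-2\sigma\sin^2v_j}.$$
Every coordinate of $\mathbb E[e^{i\langle v,x\rangle}\bar x\mid c]$ is the product of these $n$ expectations, with at most one replaced by a number of modulus at most $1$. Its modulus is thus at most $e^{-\sigma(S(v)-1)}\le1/M$. The bias is at most $4L\sqrt{n+1}/M=\epsilon/(4L)$. ∎

**Proof of Theorem 6.** Lemma 4 and $L\ge2$ give $\|g_k\|\le\Gamma$.

Put $t_k=\langle\theta_k,\bar x_k\rangle$ and $t_k^\star=\langle\theta^\star,\bar x_k\rangle$. By the margin condition, $\ell(x_k)=\operatorname{clip}(t_k^\star)$. By Definition 3,
$$\mathbb E[\hat\ell_kG_0(y_k)\mid\mathcal F_k,x_k]=\operatorname{clip}(t_k^\star)\,\bar x_k .$$
The iterate $\theta_k$ is $\mathcal F_k$-measurable, and $\|\theta^\star-\theta_k\|\le2L$. Lemma 4 then gives
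$$\mathbb E\langle g_k,\theta^\star-\theta_k\rangle\ge\mathbb E\big[(\operatorname{clip}(t_k^\star)-\operatorname{clip}(t_k))(t_k^\star-t_k)\big]-\epsilon/2 .$$
The product inside the expectation is nonnegative because $\operatorname{clip}$ is nondecreasing. When $\ell(x_k)t_k\le0$, both factors have modulus at least $1$. Lemma 5 now gives the error bound.

Finally, $e^{\nu\Xi}=e^\nu M^{\nu/\sigma}$ and $\nu=O(\mu)$, which gives the stated value of $T$. ∎

**Proof of Theorem 7.** Use $\rho$, $v$ and $s$ from Appendix C.2 with $a=1$ and the given $m$. Take $n=2dJ\le1/(14\sigma)$, $W=\|v\|^2\le n^3$ and $\epsilon=1/(208\|v\|)$. The proofs of (6) and of the bound on $p_0$ did not use the value of $\epsilon$. Here $\|\rho\|_1\le1+\cosh\pi<13$.

Keep the targets $(v,\pm1)$, but use densities with respect to $U$ proportional to
$$d_0=\mathbf 1\{s\ne0\}+\rho_+(s)+\rho_-(-s),\qquad d_1=\mathbf 1\{s\ne0\}+\rho_-(s)+\rho_+(-s).$$
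Both functions take values in $[1,13]$ and have the same mean. The two targets agree on $\{s\ne0\}$, so the added term cancels when the observed laws are compared. By (6), those laws are within total variation distance $13e^{-m}$. The common mass on $\{s=0\}$ is at least $p_0/13\ge4\epsilon$.

It remains to show that both distributions have the form in Example 3. The inverse of flipping each bit with probability $\sigma$ is convolution with a signed measure of total mass $1$. Its $\ell_1$ norm is $(1-2\sigma)^{-n}\le7/6$, so its negative part has mass $\beta\le1/12$. Applied to a function with values in $[1,13]$, it returns values at least $1+\beta-13\beta\ge0$. Each of our distributions is therefore obtained by flipping the bits of a draw from a probability distribution. Lemma 6 gives $N\ge e^m/26$. ∎
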